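# A Short Proof of Vanishing Computational Regret for Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Bayesian multi-armed bandit problem with $n$ independent arms and horizon $T$. Goel, Guha, and Munagala proved that if the prior on each mean reward has non-decreasing hazard rate, then a simple index policy comes within $O\left(\frac{\log\log T}{\log T}\right)$ per step of the Bayesian optimum, for every $n$. We give a short proof of this theorem for the same policy.

We write each mean reward as a function of a standard exponential variable. A single inequality, valid in every outcome, then compares the arms chosen by the index with the arms played by any other policy. Its error term does not involve the priors, and we only have to take its expectation. The resulting bound has explicit constants and holds under a weaker condition on the priors. The corresponding results for budgeted learning and the secretary problem follow in a few lines each.

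## 1 Introduction

In the multi-armed bandit problem, a player has $n$ arms and $T$ plays. Each play of arm $i$ returns a reward in $[0,1]$ from an unknown distribution $D_i$ with mean $p_i$. In the Bayesian version, the $D_i$ are drawn independently from known priors. There are two natural ways to evaluate a policy.

**Informational Regret:** Here the benchmark knows every $D_i$ and earns $\max_i p_i$ per step. When $n$ is much larger than $T$, most arms are never played, and this benchmark can be out of reach of all policies.

**Computational Regret:** Here the benchmark is the best policy that knows only the priors. That policy can be an exponentially large decision tree, and the question is how much an efficient policy must lose against it.

Goel, Guha, and Munagala [5] introduced the second measure. They proved that it vanishes as $T\to\infty$, uniformly in $n$, when the priors on the $p_i$ have non-decreasing hazard rate (IHR). Their policy keeps the arms whose priors have the largest upper $1/T$-quantiles, samples these arms equally, and commits to the best one observed.

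**The original proof and related work.** The proof in [5], which is the only one we know, has four steps.

1. It bounds differences between quantiles of an IHR distribution, and specializes the bound to levels within a polylogarithmic factor of $1/T$.
2. It adds an artificial deterministic arm, and modifies the optimal policy to play this arm in place of the discarded ones. The loss is bounded along decision paths, using a second quantile level.
3. It shows that all sample averages are accurate with high probability.
4. It removes the artificial arm by another high-probability estimate, using a third quantile level.

For general priors, constant factor approximations are known for the finite horizon problem [8] and for budgeted learning [6]. Bayati et al. [2] analyze subsampling of arms that share a prior with a regular upper tail. Mehta et al. [11] show that choosing $k$ IHR variables by an upper quantile gives a constant fraction of the best expected maximum among sets of size $k$. We do not use any of these results.

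### 1.1 Our Results

We reprove the main theorem of [5].

**Theorem 1.1** (Proved in Section 3). *Suppose the arms are independent, and the prior distribution of each mean $p_i$ satisfies IHR (Condition 2.1). Then the policy in Figure 1, with $k=\lceil T/\log^5 T\rceil$ and $m=\lceil\log^4 T\rceil$, has computational regret $O\left(\frac{\log\log T}{\log T}\right)$. The implied constant is absolute, so $n$ and the priors may depend on $T$ in any way.*

If the priors are identical, then so are the indices, and the policy keeps the first $\min(n,k)$ arms. This recovers the following statement from [5].

**Corollary 1.2.** *For identical IHR priors, the same bound is achieved by a policy that does not know the prior.*

> **Allocational Policy** (parameters $k,m$)
>
> Let $F_i(x)=\Pr[p_i\ge x]$. The *overflow index* of arm $i$ is $\gamma_i=F_i^{-1}(1/T)$.
>
> 1. Let $R$ consist of the $\min(n,k)$ arms of largest index, breaking ties by label.
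> 2. Play each arm $i\in R$ exactly $m$ times, and let $\mu_i$ be its average reward.
> 3. Spend all remaining plays on an arm $i^*\in R$ that maximizes $\mu_i$.

**Figure 1:** The policy of [5], with its two sizes left as parameters. It halts when the $T$ plays run out.

**Our Proof:** We write $p_i=g_i(Z_i)$, where the $Z_i$ are i.i.d. standard exponentials. The index of arm $i$ is then $g_i(\log T)$, and IHR implies that moving $Z_i$ a distance $d$ from $\log T$ moves $p_i$ at most $d/\log T$ from its index. Hence, for any discarded arm $j$ and any retained arm $a$,

$$
p_j-p_a\le\frac{(Z_j-\log T)^+ +(\log T-Z_a)^+}{\log T}.
$$

The priors have disappeared from the right side. All arms look alike on this scale, so a policy gains nothing by choosing among them adaptively.

This inequality and two elementary expectations replace steps 1, 2, and 4 above. We need no artificial arm, no modification of the optimal policy, no further quantile levels, and no failure events. The parameters $k$ and $m$ stay free until the last line. The proof also uses only inequality (2) below, which is weaker than IHR.

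**Sources of the Ideas:** The policy, the intermediate benchmark $\mathbf E[\max_{i\in R}p_i]$, and the use of Hoeffding's bound are from [5]. The representation of an IHR variable as a concave function of an exponential is classical [1]; Boucheron and Thomas [4] use it to study i.i.d. order statistics. Bounding a maximum by a sum of excesses over a threshold is a device of Lai and Robbins [10]. The independence between a variable and the decision to examine it is standard in stochastic probing; see for instance [7]. Our contribution is to combine these into the direct comparison of Lemma 3.2.

**Other Applications:** The same comparison gives the bounds of [5] for budgeted learning (Section 3.3) and for the secretary problem (Appendix A). Appendix B shows that the comparison is tight, including its leading constant.

## 2 Preliminaries

Logarithms are natural, $x^+=\max(x,0)$, and $T\ge3$. The distributions $D_1,\dots,D_n$ on $[0,1]$ are drawn independently from their priors. Given these, each play of arm $i$ returns an independent sample from $D_i$. Let $p_i$ be the mean of $D_i$, and let $Q_i$ be the distribution of $p_i$ under the prior.

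A policy chooses each play using the priors, the rewards seen so far, and possibly its own random coins. Its *value* is its expected total reward divided by $T$. Let $OPT$ be the supremum of the values of all policies. The *computational regret* of a policy is $OPT$ minus its value.

For a distribution $Q$ on $[0,1]$, the function $F(x)=\Pr[Q\ge x]$ is non-increasing and left-continuous, with $F(0)=1$. For $u\in(0,1]$ we can therefore define $F^{-1}(u)=\max\{x\in[0,1]:F(x)\ge u\}$. For all $x\in[0,1]$,

$$
F^{-1}(u)\ge x\iff F(x)\ge u. \tag{1}
$$

**Condition 2.1 (IHR).** *The function $\log F$ is concave on $[0,1]$, with the value $-\infty$ allowed.*

When $Q$ has a density $f$, this says that the hazard rate $f/F$ is non-decreasing. Since $\log F(0)=0$, the condition implies

$$
F(\lambda x)\ge F(x)^\lambda\qquad\text{for all }x\in[0,1],\ \lambda\in(0,1]. \tag{2}
$$

This is the only consequence of IHR that we use. It defines the larger class of distributions with *increasing hazard rate average* [1].

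Apart from Jensen's inequality, we quote one result.

**Lemma 2.1** (Hoeffding [9]). *If $\mu$ is the average of $m$ independent $[0,1]$-valued variables with mean $p$, then $\mathbf E[e^{s(\mu-p)}]\le e^{s^2/(8m)}$ for every real $s$.*

## 3 Computational Regret: The Upper Bound for IHR Priors

We now prove Theorem 1.1. Throughout, $L=\log T$.

### 3.1 A Property of IHR Distributions

**Lemma 3.1.** *Let $Q$ satisfy (2), and let $g(z)=F^{-1}(e^{-z})$. If $Z$ is a standard exponential, then $g(Z)$ has distribution $Q$. Moreover, for all $y,z>0$,*

$$
g(z)-g(y)\le\frac{(z-y)^+}{z}.
$$

*Proof.* The variable $e^{-Z}$ is uniform on $(0,1)$, so (1) gives $\Pr[g(Z)\ge x]=\Pr[e^{-Z}\le F(x)]=F(x)$.

Since $g$ is non-decreasing, it suffices to prove the inequality when $\lambda=y/z<1$. By (2),

$$
F(\lambda g(z))\ge F(g(z))^\lambda\ge e^{-\lambda z}=e^{-y}.
$$

Thus $g(y)\ge\lambda g(z)$ by (1), and $g(z)-g(y)\le(1-\lambda)g(z)\le1-\lambda$. $\square$

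### 3.2 Analysis

Let $g_i(z)=F_i^{-1}(e^{-z})$, so that $\gamma_i=g_i(L)$. By Lemma 3.1, we may generate each arm independently as follows. Draw a standard exponential $Z_i$, set $p_i=g_i(Z_i)$, and draw $D_i$ from its prior conditioned on having mean $p_i$. (When $Q_i$ has a density, this just means $Z_i=-\log F_i(p_i)$.) Policies do not observe the $Z_i$.

Applying the lemma with $(z,y)=(Z_i,L)$ and with $(z,y)=(L,Z_i)$ gives

$$
p_i-\gamma_i\le\frac{(Z_i-L)^+}{L},\qquad \gamma_i-p_i\le\frac{(L-Z_i)^+}{L}. \tag{3}
$$

In the first bound we replaced the denominator $Z_i$ by $L$, which is valid because the numerator vanishes unless $Z_i>L$.

**Lemma 3.2.** *Let $S$ be the random set of arms played by an arbitrary policy in $T$ steps, and let $R$ be as in Figure 1. Then*

$$
\mathbf E\Big[\max_{j\in S}p_j\Big]\le\mathbf E\Big[\max_{i\in R}p_i\Big]+\frac{1+\log(1+T/k)}{L}.
$$

*Proof.* If $n\le k$, then $R$ contains every arm and there is nothing to prove. Otherwise $R$ is a fixed set of $k$ arms. Let $a\in R$ be the arm with the largest $Z_a$. Every $j\notin R$ has $\gamma_j\le\gamma_a$, and hence $p_j-p_a\le(p_j-\gamma_j)+(\gamma_a-p_a)$. Apply this to the best arm $j$ of $S$ and use (3). In every outcome,

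$$
L\Big(\max_{j\in S}p_j-\max_{i\in R}p_i\Big)\le\sum_{j\in S}(Z_j-L)^+ +(L-Z_a)^+. \tag{4}
$$

(If the best arm of $S$ lies in $R$, the left side is at most $0$, so (4) still holds.) We take the expectations of the two terms on the right.

Until the policy first selects arm $j$, it sees only rewards of other arms. The event $j\in S$ is therefore determined by the policy's coins and the reward sequences of the other arms, and so is independent of $Z_j$. Since $\mathbf E[(Z_j-L)^+]=e^{-L}=1/T$,

$$
\mathbf E\Big[\sum_{j\in S}(Z_j-L)^+\Big]=\sum_{j=1}^n\frac{\Pr[j\in S]}{T}=\frac{\mathbf E|S|}{T}\le1. \tag{5}
$$

The variable $e^{-Z_a}$ is the minimum of $k$ independent uniforms, so it has mean $1/(k+1)$. By Jensen's inequality,

$$
\mathbf E\big[(L-Z_a)^+\big]\le\mathbf E\big[\log(1+Te^{-Z_a})\big]\le\log(1+T/k). \tag{6}
$$

Substituting (5) and (6) into (4) proves the lemma. $\square$

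It remains to account for the cost of finding the best arm in $R$.

**Theorem 3.3.** *If every $Q_i$ satisfies (2), then for all positive integers $n,k,m$, the policy in Figure 1 has computational regret at most*

$$
\frac{1+\log(1+T/k)}{\log T}+\sqrt{\frac{2\log(2k)}{m}}+\frac{km}{T}.
$$

*Proof.* The regret is at most $1$, so we may assume $km<T$. Given the $D_i$ and the history, a play of arm $j$ has expected reward $p_j$. Any policy therefore has value at most $\mathbf E[\max_{j\in S}p_j]$, and the right side of Lemma 3.2 is an upper bound on $OPT$.

Let $\Delta=\max_{i\in R}|\mu_i-p_i|$. Then $\max_{i\in R}p_i\le\mu_{i^*}+\Delta\le p_{i^*}+2\Delta$. The last phase of the allocational policy has at least $T-km$ plays, so the value of the policy is at least

$$
\mathbf E[p_{i^*}]-\frac{km}{T}\ \ge\ \mathbf E\Big[\max_{i\in R}p_i\Big]-2\,\mathbf E[\Delta]-\frac{km}{T}.
$$

We bound $\mathbf E[\Delta]$ in the standard way [3, Section 2.5]. For $s>0$, Jensen's inequality and Lemma 2.1, applied conditionally on the $D_i$, give

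$$
e^{s\mathbf E[\Delta]}\le\mathbf E[e^{s\Delta}]\le\sum_{i\in R}\mathbf E\big[e^{s(\mu_i-p_i)}+e^{-s(\mu_i-p_i)}\big]\le2k\,e^{s^2/(8m)}.
$$

Taking $s=\sqrt{8m\log(2k)}$ yields $2\,\mathbf E[\Delta]\le\sqrt{2\log(2k)/m}$. Subtracting the lower bound on the value from the upper bound on $OPT$ completes the proof. $\square$

*Proof of Theorem 1.1.* For $k=\lceil T/L^5\rceil$ and $m=\lceil L^4\rceil$, the three terms in Theorem 3.3 are at most $(5\log L+O(1))/L$, $O(L^{-3/2})$, and $O(1/L)$ respectively. $\square$

**Running Time.** As in [5], the policy computes one quantile per arm, selects the largest $k$, and maintains sample averages. This takes $n$ quantile evaluations and $O(n+T)$ further operations.

Exact quantiles are not needed. If the indices are computed to within $\eta$, then $\gamma_j\le\gamma_a+2\eta$ in the proof of Lemma 3.2, and the regret bound grows by $2\eta$. Bisection achieves $\eta=1/T$ with $O(\log T)$ evaluations of each $F_i$.

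### 3.3 Budgeted Learning

In budgeted learning, a policy makes at most $T$ plays, names an arm $J$, and is paid only the posterior mean of that arm. Its value is thus $\mathbf E[p_J]$.

**Corollary 3.4.** *Under the hypotheses and parameters of Theorem 1.1, running Steps 1 and 2 of Figure 1 and naming $i^*$ has computational regret $O\left(\frac{\log\log T}{\log T}\right)$ for budgeted learning.*

*Proof.* We may assume $T$ is large enough that $km\le T$. For any competing policy, count the naming of $J$ as one more play, so that $J\in S$ and $|S|\le T+1$. The only change in Lemma 3.2 is that the bound in (5) becomes $1+1/T$. The proof of Theorem 3.3 then gives

$$
\mathbf E[p_J]-\mathbf E[p_{i^*}]\le\frac{2+\log(1+T/k)}{\log T}+\sqrt{\frac{2\log(2k)}{m}}=O\left(\frac{\log\log T}{\log T}\right).\qquad\square
$$

## A Secretary Problem

Values $X_1,\dots,X_n$ arrive in order, drawn i.i.d. from an unknown IHR density on $[0,1]$. The *aspiration strategy* rejects the first $k<n$ values and accepts the first later value that exceeds all of them. If there is none, it accepts $X_n$.

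**Theorem A.1.** *For $n\ge3$, the expected accepted value is at least*

$$
\mathbf E\Big[\max_{i\le n}X_i\Big]-\frac{1+\log(1+n/k)}{\log n}-\frac kn.
$$

*Proof.* The accepted value exceeds $\max_{i\le k}X_i$ unless the overall maximum is among the first $k$ values, which has probability $k/n$. Its expectation is therefore at least $\mathbf E[\max_{i\le k}X_i]-k/n$. Now apply Lemma 3.2 with $T=n$, $p_i=X_i$, $R=\{1,\dots,k\}$, and the policy that plays every arm once. $\square$

For $k=\lceil n/\log^r n\rceil$ with constant $r\ge1$, the loss is $O\left(\frac{\log\log n}{\log n}\right)$. This is Theorem A.1 of [5].

## B Tightness of Lemma 3.2

Let $n=T\ge k$ and $p_i=\min(1,Z_i/L)$. Then $F_i(x)=T^{-x}$ on $[0,1]$, so Condition 2.1 holds. Consider the policy that plays every arm once.

The calculation in (6), with $T$ variables in place of $k$, gives $\mathbf E[\max_{j\in S}p_j]\ge1-(\log2)/L$. The maximum of $k$ standard exponentials has mean $\sum_{i\le k}1/i\le1+\log k$, so $\mathbf E[\max_{i\in R}p_i]\le(1+\log k)/L$. Therefore

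$$
\mathbf E\Big[\max_{j\in S}p_j\Big]-\mathbf E\Big[\max_{i\in R}p_i\Big]\ge\frac{\log(T/k)-1-\log2}{\log T}.
$$

For every $k\le T$, this is within $4/\log T$ of the upper bound in Lemma 3.2.
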